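\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\OPT}{\mathrm{OPT}}

\title{The Planar Traveling Salesman Problem with Collaboration:\\ A Fully Polynomial Approximation Scheme\\ for Every Fixed Positive Client Speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A server of unit speed has to meet $n$ clients in the Euclidean plane and return to its depot as early as possible. The clients have a common speed $v$ and move to help the server. There are no processing times or time windows. For $v=0$ this is the Euclidean Traveling Salesman Problem, which has no fully polynomial-time approximation scheme (FPTAS) unless $\mathrm P=\mathrm{NP}$.

We prove that the problem has an FPTAS for every fixed rational $v>0$, with an exponent that depends on $v$. The reason is that some optimal solution serves the clients by merging a constant number of geometrically sorted lists. We also prove that the problem is NP-hard for every sufficiently small fixed rational $v>0$. At these speeds, collaboration turns a strongly NP-hard problem into a weakly NP-hard one.
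\end{abstract}

\section{Introduction and problem statement}

When a vehicle collects passengers who can walk, or goods carried by robots, a routing plan decides both the order of the meetings and their locations. Golak, Fliedner and S\"orensen~\cite{GFS} classified many such problems on a line. They proposed movement in more than one dimension as a next step, and they asked how the complexity changes when the client speed is not allowed to be arbitrarily small. We take up both questions in the Euclidean plane, where the model was first applied~\cite{Gambella,Zhang}. The planar problem contains the Euclidean Traveling Salesman Problem (TSP) as the case of speed zero. We show that its complexity is different at every fixed positive speed.

An instance is a set $P\subset\mathbb Q^2$ of $n$ \emph{clients}, identified with their positions at time $0$. Each client moves at speed at most $v$, where $v>0$ is a fixed rational number. The \emph{server} starts at the origin at time $0$ and moves at speed at most $1$. A solution specifies a \emph{service sequence} of the clients and, for each client $p$, a \emph{rendezvous} $(t,x)$ with $|x-p|\le vt$. The server has to reach the rendezvous in the given sequence and then return to the origin.

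It is convenient to describe a solution by the \emph{trajectory} of the server. This is a $1$-Lipschitz map $\gamma\colon[0,T]\to\mathbb R^2$ with $\gamma(0)=\gamma(T)=0$, and $T$ is its \emph{makespan}. Let $D(t)$ be the closed disc with center $\gamma(t)$ and radius $vt$, and put
\[
g_p(t):=|p-\gamma(t)|-vt .
\]
Client $p$ is \emph{covered} at time $t$ if $p\in D(t)$, that is, if $g_p(t)\le0$. A trajectory is \emph{feasible} if it covers every client at some time. The \emph{Planar Traveling Salesman Problem with collaboration (CPTSP)} asks for a feasible trajectory of minimum makespan, which we denote by $\OPT$. In the terms of~\cite{GFS}, we assume zero processing times and no time constraints throughout. There are two ranges of speed.
\begin{itemize}
\item \emph{Fast clients}, $v\ge1$. A rendezvous $(t,x)$ with $p$ forces $T\ge t+|x|\ge|p|/v$, so it is optimal to wait at the origin.
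\item \emph{Slow clients}, $0<v<1$. This is the case studied below.
\end{itemize}

\paragraph{Previous work:}
On a line, the problem can be solved in linear time~\cite{GFS}. In the plane, Gambella, Naoum-Sawaya and Ghaddar~\cite{Gambella} gave a mixed-integer conic formulation and a branch-and-price method for a version with several vehicles. Paradowski et al.~\cite{Paradowski} recently gave a branch-price-and-cut method. Zhang et al.~\cite{Zhang} solved the problem with one stop geometrically and used it to optimize routes with several stops. Hajiaghayi et al.~\cite{HKKK} considered mobile clients with individual speeds. They obtained an $O(\log n)$-approximation for the sum of service times in general metrics. They also obtained constant factors for Euclidean instances with comparable client speeds, and for the latest service time with servers of equal speed. We know of no earlier FPTAS for the CPTSP with slow clients, and of no hardness proof at a fixed positive speed.

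The Euclidean TSP has approximation schemes due to Arora~\cite{Arora} and Mitchell~\cite{Mitchell}. Schemes also exist for disjoint unit discs as neighborhoods~\cite{DM} and for targets that all move with one prescribed velocity vector~\cite{HN}. See~\cite{HRZ} for other prescribed motions. None of these schemes is fully polynomial. For the Euclidean TSP this is unavoidable unless $\mathrm P=\mathrm{NP}$, because the Hamiltonian cycle problem is NP-complete in grid graphs~\cite{IPS}.

Three of our tools have close relatives. The dynamic program keeps one pointer per sorted list, as in Rote's algorithm for points on a few parallel lines~\cite{Rote}. The step from an acyclic pattern of monotone sequences to a common order is familiar from grid classes of permutations~\cite{VW,JOP}. The quadratic function in our reduction is a half-product in the sense of Badics and Boros~\cite{BB}.

\paragraph{Our Contribution:}
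For every fixed rational $v>0$, we compute a solution of makespan at most $(1+\varepsilon)\OPT$ with $O(n)+(1/\varepsilon)^{O(1)}$ operations (Theorem~\ref{thm:fptas}). The exponent depends on $v$. It is very large, so the result classifies the problem and is not a practical method.

The algorithm rests on two properties of exactly optimal solutions. First, some optimal trajectory consists of a constant number of nearly straight pieces, however many clients there are (Lemma~\ref{lem:pieces}). This does not yet determine which piece serves a client within reach of several. The second property is that all these decisions can be made in one sweep with a constant number of pointers (Theorem~\ref{thm:structure}).

We complement the algorithm by proving NP-hardness for every sufficiently small fixed rational $v>0$ (Theorem~\ref{thm:hard}). For the other speeds below $1$, the complexity of exact optimization remains open. Table~\ref{tab} gives an overview.

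\begin{table}[t]
\centering\small
\caption{Makespan minimization with one server, a common fixed client speed, zero processing times and no time constraints. The constant $v_0$ is that of Theorem~\ref{thm:hard}.}\label{tab}
\begin{tabular}{lcccc}
\toprule
 & $v=0$ & $0<v<v_0$ & $v_0\le v<1$ & $v\ge1$\\
\midrule
Line, exact & Trivial & $O(n)$ \cite{GFS} & $O(n)$ \cite{GFS} & Trivial\\
Plane, exact & Strongly NP-hard & NP-hard (Thm.~\ref{thm:hard}) & Open & Trivial\\
Plane, FPTAS & No, unless $\mathrm P=\mathrm{NP}$ & Yes (Thm.~\ref{thm:fptas}) & Yes (Thm.~\ref{thm:fptas}) & Trivial\\
\bottomrule
\end{tabular}
\end{table}

\medskip
\noindent Section~\ref{sec:structure} proves the structural results and Section~\ref{sec:algorithm} derives the approximation scheme. Section~\ref{sec:hardness} contains the lower bounds.

\paragraph{Basic Notations.}
We write $e^\perp$ for the vector $e$ rotated by a right angle, and we put $w:=\sqrt{1-v^2}$. For a unit vector $e$, the two unit vectors $u$ with $\ip eu=-v$ are
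\[
u^\pm(e):=-ve\pm we^\perp .
\]
They are the outer normals of the two sides of the region covered by a server that moves with velocity $e$. A unit vector $u$ with $|\ip eu+v|\le\kappa$ lies within $O(\kappa)$ of one of them. Unless stated otherwise, constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $v$.

\section{Structural properties of the Planar Traveling Salesman Problem with collaboration}\label{sec:structure}

We assume $0<v<1$ and $P\not\subseteq\{0\}$.

\begin{lemma}\label{lem:wait}
Let $R:=\max_{p\in P}|p|$. Then $R/(1+v)\le\OPT\le R/v$. If every client is displaced by at most $\delta$, then a solution becomes feasible again when the server waits $\delta/v$ at the start.
\end{lemma}
\begin{proof}
The disc $D(t)$ lies within distance $(1+v)t$ of the origin, and waiting there until time $R/v$ is feasible. An initial wait of $\delta/v$ increases every radius by $\delta$.
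\end{proof}

For the rest of this section we scale the instance so that $\OPT=1$. Let $\gamma$ be a feasible trajectory of makespan $1$ whose length is minimum. It exists and is polygonal, since we may straighten a trajectory between rendezvous, and the feasible rendezvous for each service sequence form a compact set. Postponing a visit only enlarges its disc. We may therefore assume that $\gamma$ rests at the origin until some time $t_0$ and has unit speed afterwards. Put
\[
I:=\bigl[\max\{t_0,v/(1+v)\},\,1\bigr],\qquad r:=v^2/(1+v).
\]
All discs $D(t)$ with $t\le\min I$ lie in $D(1)$, and all discs with $t\in I$ have radius at least $r$. The maximal subintervals of $I$ with constant velocity are the \emph{edges}. A time shared by two edges is a \emph{corner}.

A \emph{window} is a closed interval $J\subseteq I$ of length $|J|\le r/4$. A client is \emph{private} to $J$ if it is covered only at interior times of $J$. The choice of $\gamma$ gives the following exchange property.
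\begin{itemize}
\item[(E)] No $1$-Lipschitz curve on $J$ that agrees with $\gamma$ at both ends and has length less than $|J|$ covers all private clients of $J$.
\end{itemize}
In particular, every corner has a client that is covered at that time only. We call these the \emph{clients of the corner}.

For each client $p$, fix a time $\tau_p$ that minimizes $g_p$ on $[0,1]$. Suppose that $\tau_p$ lies inside a window at whose ends $p$ is not covered, as is the case for private clients. Since $g_p$ is $2$-Lipschitz, we have $|p-\gamma(\tau_p)|\ge r/2$. Let $u_p$ be the unit vector pointing from $\gamma(\tau_p)$ to $p$. By concavity of the square root, every time $t$ and point $y$ satisfy
\begin{equation}\label{eq:expand}
|p-y|-vt\le g_p(\tau_p)-\ip{y-\gamma(\tau_p)}{u_p}-v(t-\tau_p)+|y-\gamma(\tau_p)|^2/r .
\end{equation}
Hence a server at position $y$ at time $t$ covers $p$ whenever
\begin{equation}\label{eq:cover}
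\ip{y-\gamma(\tau_p)}{u_p}+v(t-\tau_p)\ge|y-\gamma(\tau_p)|^2/r .
\end{equation}
Taking $y=\gamma(t)$ in \eqref{eq:expand} and using the minimality of $g_p(\tau_p)$ gives
\begin{equation}\label{eq:support}
\ip{\gamma(t)-\gamma(\tau_p)}{u_p}+v(t-\tau_p)\le(t-\tau_p)^2/r\qquad\text{for all }t\in[0,1].
\end{equation}
Letting $t\to\tau_p$, we see that the velocities just before and just after $\tau_p$ satisfy
\begin{equation}\label{eq:inout}
\ip{e_{\rm in}}{u_p}\ge-v\ge\ip{e_{\rm out}}{u_p}.
\end{equation}

\subsection{Nearly straight pieces}

A window $[a,b]$ is \emph{$\kappa$-flat} if $|\gamma(b)-\gamma(a)|\ge(1-\kappa^2)(b-a)$. We first show that a flat window has no sharp bend at its center, however small the bend may be.

\begin{lemma}\label{lem:flat}
If $\kappa$ is sufficiently small and $J$ is a $\kappa$-flat window of length at most $\kappa$ with chord direction $e$, then every edge that meets the middle third of $J$ has direction $e+O(\kappa)$.
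\end{lemma}
\begin{proof}
Put $\lambda:=|J|$, $u^\pm:=u^\pm(e)$ and $z(t):=\gamma(t)-te$. Flatness gives
\begin{equation}\label{eq:L2}
\int_J|\gamma'-e|^2\le2\kappa^2\lambda ,
\end{equation}
so $z$ varies by at most $2\kappa\lambda$ on $J$. Let $p$ be private to some window, with $\tau_p$ in the middle half of $J$. Applying \eqref{eq:support} at both ends of $J$ gives $\ip e{u_p}=-v+O(\kappa)$. Thus $u_p=u^\pm+O(\kappa)$ for one sign, which we call the \emph{type} of $p$. For this sign, \eqref{eq:support} yields
\begin{equation}\label{eq:type}
\ip{z(t)-z(\tau_p)}{u^\pm}\le O(\kappa)\,|t-\tau_p|\qquad\text{for all }t\in J .
\end{equation}

Let $K$ be a large constant, depending only on $v$. Consider an edge $[t_1,t_2]$ with direction $f$ that meets the middle third, and put $\theta:=|f-e|$ and $d:=t_2-t_1$. If $d\ge\lambda/(20K)$, then $\theta=O(\kappa)$ by \eqref{eq:L2}. Otherwise $t_1$ and $t_2$ are corners, and $J':=[t_1,t_1+Kd]$ lies in the middle half of $J$. There are two cases.

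\emph{Case 1: the clients of the two corners include both types.} Suppose that $\theta\ge K^2\kappa$. Put $h:=\theta d$ and translate $z$ so that $z(t_1)=0$. Since $|z(t_2)|=h$, inequality \eqref{eq:type} gives $\ip{z(t)}{u^\pm}\le2h$ on $J'$ for both signs. Write $z(t_1+Kd)=-Xe+Ye^\perp$. Then
\[
vX+w|Y|\le2h,\qquad X=\int_{J'}\bigl(1-\ip{\gamma'}e\bigr)\ge\theta^2d/2 .
\]
Replace $z$ on $J'$ by $\tilde z(t_1+sKd):=-sXe+y(s)e^\perp$, where $y$ is piecewise linear with values $0,\,3h/w,\,-3h/w,\,Y$ at $s=0,\frac13,\frac23,1$. For large $K$ we have $X\le Kd$, and the squared speed of the new curve is at most
\[
1-\frac{\theta^2}{2K}+\Bigl(\frac{18\theta}{wK}\Bigr)^2<1 .
\]
Let $p$ be private to $J'$ and of type $+$. At $s=\frac13$, the value $\ip{\tilde z}{u^+}\ge3h$ exceeds $\ip{z(\tau_p)}{u^+}$ by at least $h\ge K^2\kappa d$. Replacing $u^+$ by $u_p$ changes the left side of \eqref{eq:cover} by $O(\kappa)Kd$, and the right side is also $O(\kappa)Kd$, with constants independent of $K$. So $p$ is covered. Private clients of type $-$ are covered at $s=\frac23$ in the same way. This contradicts (E), and therefore $\theta<K^2\kappa$.

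\emph{Case 2: all clients of the two corners have the same type, say $+$.} Applying \eqref{eq:type} at both corners gives $\ip f{u^+}=-v+O(\kappa)$. So $f$ is within $O(\kappa)$ of $e$ or of $e^+:=-2vu^+-e$. Type $-$ similarly allows the direction $e^-:=-2vu^--e$.

It remains to exclude edges with direction near $e^+$ or $e^-$. The vectors $e,e^+,e^-$ are distinct. An edge near $e^+$ is not adjacent to an edge near $e^-$, because their corners have clients of different types. By \eqref{eq:L2}, some edge meeting the middle third is near $e$. So if the lemma fails, then without loss of generality some corner $t'$ joins an edge near $e$ to an edge near $e^+$, and all its clients have type $+$.

For small $\delta$, these are the only private clients of $[t'-\delta,t'+\delta]$. The chord of this window has length $2\delta(v+O(\kappa))$, and its midpoint $m$ satisfies $\ip{m-\gamma(t')}{u^+}=O(\kappa\delta)$. Reroute the server along two segments so that it is at $m+\frac12(1-v)\delta u^+$ at time $t'$. Both segments are shorter than $\delta$, and \eqref{eq:cover} holds for all private clients. This contradicts (E).
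\end{proof}

\begin{lemma}\label{lem:scales}
For every $\kappa\in(0,1)$ there are positive constants $Q$, $M$ and $\lambda_0$, depending only on $v$ and $\kappa$, with the following property. If windows $J_1\subset\dots\subset J_m$ share an endpoint, none is $\kappa$-flat, $|J_{i+1}|\ge Q|J_i|$ for all $i$, and $|J_m|\le\lambda_0$, then $m\le M$.
\end{lemma}
\begin{proof}
Let $s$ be the common endpoint. We claim that, for a constant $c=c(v,\kappa)>0$, each of these windows $J$ has a private client $p$ with $g_p(s)>c|J|$.

Suppose instead that $0<g_p(s)\le\delta:=c|J|$ for all private clients. Traveling along the chord leaves more than $\kappa^2|J|$ spare time. If $s$ is the left end of $J$, the server covers all private clients by first waiting $\delta/v$ at $\gamma(s)$.

If $s$ is the right end, fix $\mu<1$ with $\mu^2>v$. Also fix unit vectors $e_1,\dots,e_k$ such that every unit vector has inner product at least $\mu$ with one of them. Put $\sigma_j:=L^j\delta$, where the constant $L$ satisfies $\mu(L+1)\le L-1$ and $L\ge2/(\mu^2-v)$. The server follows the chord and waits at $\gamma(s)$ until time $s-\sigma_{k+1}$. For $j=k,\dots,1$ it then visits $y_j:=\gamma(s)+\mu\sigma_je_j$ at time $s-\sigma_j$, and it is back at $\gamma(s)$ at time $s$. The first condition on $L$ makes this possible. For each private client $p$, some $j$ satisfies
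\[
|p-y_j|\le vs+\delta-\mu^2\sigma_j+\sigma_j^2/r\le v(s-\sigma_j),
\]
provided $c$ is small. In both cases only $O(\delta)$ of the spare time is used. For small $c$ this contradicts (E), which proves the claim.

Let $p'$ and $p$ be such clients for $J_i$ and $J_j$ with $i<j$, and put $\lambda:=|J_j|$. Inequality \eqref{eq:expand} for $p$ and inequality \eqref{eq:support} for $p'$ give
\begin{align*}
\ip{\gamma(\tau_p)-\gamma(s)}{u_p}+v(\tau_p-s)&\ge c\lambda-\lambda^2/r,\\
\ip{\gamma(\tau_p)-\gamma(s)}{u_{p'}}+v(\tau_p-s)&\le\lambda^2/r+2\lambda/Q .
\end{align*}
For large $Q$ and small $\lambda_0$ it follows that $|u_p-u_{p'}|\ge c/2$. The unit circle contains only $O(1/c)$ points that are pairwise this far apart.
\end{proof}

\begin{lemma}\label{lem:pieces}
For every $\beta>0$ there is a number $N$, depending only on $v$ and $\beta$, such that $I$ can be cut into at most $N$ intervals of length at most $\beta$, on each of which all velocities lie within $\beta$ of one unit vector.
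\end{lemma}
\begin{proof}
We may assume that $\beta$ is small. Scan the edges in order, and make a cut whenever the next edge forms an angle greater than $\beta$ with the first edge after the previous cut. It suffices to bound the number of cuts. Choose $\kappa$ much smaller than $\beta$, and take $Q\ge1/\kappa$, $M$ and $\lambda_0\le\min\{\kappa,r/4\}$ as in Lemma~\ref{lem:scales}.

Let $k$ be large. If there are enough cuts, we can find a cut $s$ and $k$ cuts on one side of it whose distances $x_1<\dots<x_k\le\lambda_0$ from $s$ satisfy $x_{j+1}\ge Qx_j$. To see this, pass repeatedly to a constant fraction of the cuts whose diameter is smaller by a factor $2Q$, and take $s$ from the last set. From each set take the point farthest from $s$, and keep those on the more frequent side.

For $j\le k-2$, let \emph{zone} $j$ consist of the times on that side whose distance from $s$ lies in $[x_j,x_{j+1}]$. Call it \emph{good} if each of its times is the midpoint of a $\kappa$-flat window with endpoint $s$. Applying Lemma~\ref{lem:scales} to odd and even $j$ separately shows that at most $2M$ zones are not good.

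For $t$ in a good zone, Lemma~\ref{lem:flat} shows that the edges containing $t$ have direction $c(t)+O(\kappa)$, where
\[
c(t):=\frac{\gamma(t)-\gamma(s)}{t-s}.
\]
So the direction changes by $O(\kappa)$ at each corner of the zone. The zone contains two consecutive cuts, so its directions come within $O(\kappa)$ of every point of some arc of length $\beta$. Fix $O(1/\beta)$ unit vectors that meet every arc of length $\beta/2$. For one of them, $e$, the zone attains $e$ and both rotations of $e$ by $\beta/4$, up to $O(\kappa)$. If $k$ is large enough, two good zones $j$ and $j'\ge j+2$ have the same $e$.

Take a corner in zone $j$ whose two directions are $e+O(\kappa)$, and let $p$ be a client of this corner. By \eqref{eq:inout}, $u_p=u^\pm(e)+O(\kappa)$. Hence $\ip{c(t)}{u_p}+v$ takes both positive and negative values of size $\Omega(\beta)$ in zone $j'$. On the other hand, every $t$ in zone $j'$ has $|\tau_p-s|\le\kappa|t-s|$. Dividing \eqref{eq:support} by $|t-\tau_p|$ therefore gives
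\[
\operatorname{sign}(t-s)\,\bigl(\ip{c(t)}{u_p}+v\bigr)\le O(\kappa).
\]
This is a contradiction.
\end{proof}

\subsection{Sweep lists}

A \emph{sweep list of complexity $k$} consists of all clients that satisfy a given set of at most $k$ conditions, sorted by a linear function that is injective on $P$. Each condition says that the client does, or does not, lie in a given closed disc or closed half-plane.

Our aim is to describe the service sequence by a few sweep lists. A nearly straight piece serves the clients along each of its two sides in their geometric order. Two pieces that run next to each other share the clients between them, so they have to be swept together. We will show that these dependencies cannot close up into a cycle.

Fix a sufficiently small $\beta>0$, depending only on $v$, and put $\eta:=\sqrt\beta$. Constants in $O(\cdot)$ do not depend on $\beta$. We call a number \emph{bounded} if it is at most a function of $v$ and $\beta$.

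\paragraph{Heads and tails.}
Cut $I$ into pieces as in Lemma~\ref{lem:pieces}, counting the ends of $I$ as cuts. Let $p$ be a client that is not covered at any cut. Then $\tau_p$ lies inside a piece, say with direction $e$, and $g_p(\tau_p)>-2\beta$. By \eqref{eq:inout}, $u_p=u^\pm(e)+O(\beta)$ for one sign, which we call the \emph{side} of $p$.

If both sides occur in a piece, take the last time $\tau_p$ for each side and cut the piece at the earlier of the two. The first part is a \emph{head} and the second is a \emph{tail}. Every other piece is also called a tail. From now on, a piece is a head or a tail, and a client is \emph{active} if it is not covered at any old or new cut. All active clients with $\tau_p$ in a given tail have the same side. Distinct heads are disjoint.

If $a$ lies in a head with direction $e$ and $b\ge a$, then for both signs
\begin{equation}\label{eq:head}
\ip{\gamma(b)-\gamma(a)}{u^\pm(e)}+v(b-a)\le O(\beta)(b-a)+(b-a)^2/r .
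\end{equation}
Indeed, the original piece contains a time $\tau_p\ge a$ for a client of that side. Up to $\tau_p$ the left side has derivative $O(\beta)$ in $b$, and beyond $\tau_p$ we apply \eqref{eq:support}.

\paragraph{Flanks.}
A \emph{flank} $F$ is a piece together with a sign. A head has two flanks. A tail has one, whose sign is the side of its active clients (or $+$ if it has none). If the piece starts at time $a$ and has direction $e$, the \emph{normal} and the \emph{position} of $F$ are
\[
u_F:=u^\pm(e),\qquad q_F:=\gamma(a)+va\,u_F .
\]
Every active client $p$ determines a flank $F$ through $\tau_p$ and its side. We then have $|p-q_F|\le C\beta$ for a constant $C=C(v)$.

Use coordinates with origin $q_F$ in which $u_F$ points up and $e$ points to the right of the vertical. Over the abscissae $|\xi|\le(C+3)\beta$, the upper arc of each disc of the piece has height $O(\beta)$, slope $O(\beta)$ and second derivative $O(1)$. The graph of the maximum of these arcs is the \emph{envelope} $E_F$. It consists of finitely many segments and circular arcs. Its total curvature is $O(1)$, because the maximum becomes convex when a constant multiple of $\xi^2$ is added.

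Each point of $E_F$ lies on the boundary of a disc $D(t)$ of the piece, and we call the smallest such $t$ its \emph{time}. Extend $E_F$ by two horizontal rays, and let $V_F$ be the region on or below the extended curve. Within distance $(C+3)\beta$ of $q_F$, the region $V_F$ is exactly the set covered during the piece.

Two flanks are \emph{aligned} if $|u_F-u_{F'}|\le\eta$, \emph{opposite} if $|u_F+u_{F'}|\le\eta$, and \emph{transversal} otherwise.

\begin{lemma}\label{lem:monotone}
The time is monotone along every envelope. If two distinct flanks of heads are aligned, then their envelopes have at most one common point.
\end{lemma}
\begin{proof}
Use the coordinates of a flank $F$. Let $a$ be a time of its piece, and let $b>a$ satisfy
\begin{equation}\label{eq:ahead}
b-a=O(\eta),\qquad\frac{\gamma(b)-\gamma(a)}{b-a}=e+O(\sqrt\eta).
\end{equation}
Suppose that the upper arcs of $D(a)$ and $D(b)$ meet at a point $x$ over the range of $E_F$. The line through $x$ and $\gamma(a)$ is vertical up to $O(\beta)$, and $e$ has horizontal component $w$. So $\gamma(b)$ lies strictly to the right of this line, and the arc of $D(b)$ has the larger slope at $x$. Consequently, if the arc of $D(b)$ is at least as high as that of $D(a)$ at some abscissa, then it is strictly higher at all larger ones. Since \eqref{eq:ahead} holds for any two times of one piece, the first claim follows.

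Now let $F$ and $F'$ be aligned flanks of heads $H$ and $H'$, where $H$ comes first. Suppose that their envelopes share a point, with times $a\in H$ and $b\in H'$. Then $\gamma(b)=\gamma(a)-v(b-a)u_F+O(\eta)$. Let $\bar u$ be the other normal of $H$. By the definition of a head, there is a client $p=\gamma(a)+va\bar u+O(\beta)$ with $g_p(\tau_p)>-2\beta$. Since $\ip{\bar u}{u_F}=1-2w^2$, we obtain
\[
vb-2\beta\le|p-\gamma(b)|=v\,|a\bar u+(b-a)u_F|+O(\eta)=v\sqrt{b^2-4w^2a(b-a)}+O(\eta).
\]
Thus $b-a=O(\eta)$, and the same then holds for all $a\in H$ and $b\in H'$. Adding the two inequalities \eqref{eq:head} shows that the average velocity on $[a,b]$ has inner product $1-O(\eta)$ with $e$. So \eqref{eq:ahead} holds for all these pairs.

If there were two common points, let $b\in H'$ be the time of the left one and $a\in H$ the time of the right one. The arc of $D(b)$ would be at least as high as that of $D(a)$ at the left point and at most as high at the right point. We have just excluded this.
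\end{proof}

\begin{lemma}\label{lem:acyclic}
There is no infinite sequence of heads $H_1,H_2,\dots$, repetitions allowed, whose two flanks can be named $F_i$ and $\bar F_i$ so that, for every $i$, the flanks $\bar F_i$ and $F_{i+1}$ are opposite and their envelopes come within distance $2\beta$.
\end{lemma}
\begin{proof}
Consider the potential $\psi(F):=\ip{q_F}{u_F}$. Let $H_i$ start at time $a_i$ and have direction $e_i$, and put $\Delta_i:=a_i-\ip{\gamma(a_i)}{e_i}\ge0$. The two normals of $H_i$ add up to $-2ve_i$. Therefore
\[
\psi(F_i)+\psi(\bar F_i)=2v\Delta_i,\qquad\psi(\bar F_i)+\psi(F_{i+1})=O(\eta),
\]
and so $\psi(F_i)-\psi(F_{i+2})=2v(\Delta_i+\Delta_{i+1})+O(\eta)$.

We claim that $\Delta:=\Delta_i+\Delta_{i+1}=\Omega(1)$. From $|\gamma(a_i)|\le a_i\le1$ we get $|\gamma(a_i)-a_ie_i|^2\le2\Delta_i$. Since $|e+vu^\pm(e)|=w$, both flanks of $H_i$ have $|q_F|=wa_i+O(\sqrt{\Delta_i})$. The positions of $\bar F_i$ and $F_{i+1}$ differ by $O(\beta)$, so $|a_i-a_{i+1}|=O(\sqrt\Delta+\beta)$. But these flanks are opposite, which gives
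\[
|a_i-a_{i+1}|\ge|\gamma(a_i)-\gamma(a_{i+1})|\ge2r-O(\eta).
\]
This proves the claim. Hence $\psi$ decreases by a positive constant in every two steps. This is impossible, as there are finitely many flanks.
\end{proof}

The next lemma shows that transversal flanks need not be swept together.

\begin{lemma}\label{lem:cells}
There is an arrangement of a bounded number of lines with the following properties.
\begin{enumerate}
\item[(a)] The lines contain a bounded number of clients and of points of envelopes.
\item[(b)] Every open cell that contains a client has diameter at most $2\beta$.
\item[(c)] If $F$ and $F'$ are transversal and $Z$ is a cell, then one of $V_F\cap Z$ and $V_{F'}\cap Z$ contains the other.
\end{enumerate}
\end{lemma}
\begin{proof}
For (b), take the lines of a randomly shifted square grid of width $\beta$ that meet $[-3,3]^2$.

For (c), let $F$ and $F'$ be transversal. Their extended envelopes meet at some point $o$. Seen from $o$, each stays within an angle $O(\beta)$ of the line perpendicular to its normal. The angle between the normals lies in $[\eta,\pi-\eta]$. Hence $V_F\setminus V_{F'}$ lies in a cone with apex $o$, axis $u_{F'}-u_F$ and half-angle at most $\pi/2-\eta/2+O(\beta)$. The set $V_{F'}\setminus V_F$ lies in the opposite cone. Every line through $o$ whose normal is within an angle $\eta/4$ of the axis separates the two cones. We add such a line with a uniformly random direction.

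With probability one, the only clients on the lines are among the points $o$. The expected number of intersections of an envelope with the grid is bounded, because its length is. Its expected number of intersections with a random line through $o$, other than $o$, is at most $2/\eta$ times the total angle that it sweeps as seen from $o$.

This total angle is $O(1)$ by a classical observation. Follow a curve that avoids $o$, and consider the angle in $[0,\pi]$ between its tangent and the ray from $o$. Any rotation of the ray decreases this angle at the same rate, and only turning of the tangent can increase it. So the ray rotates by at most $\pi$ plus the total curvature. An envelope through $o$ is split there into two parts. Some choice of the lines therefore satisfies (a).
\end{proof}

\begin{theorem}\label{thm:structure}
If the clients are slow, then there is a constant $k=k(v)$ such that every instance of the CPTSP has an optimal solution and a linear order $\prec$ on $P$ with the following properties.
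\begin{enumerate}
\item[(a)] The clients can be partitioned into at most $k$ sweep lists of complexity $k$, each increasing in $\prec$.
\item[(b)] The service sequence can be cut into at most $k$ blocks of consecutive clients, each increasing or decreasing in $\prec$.
\end{enumerate}
\end{theorem}
\begin{proof}
We keep the trajectory $\gamma$. We first define the lists and the service sequence, and then construct the order.

\medskip\noindent\emph{Lists.}
Each list will be called easy or hard. A client that is covered at a cut is served at the first such cut. The clients served at one cut form an easy list, sorted in any direction. Each active client $p$ on a line of Lemma~\ref{lem:cells} forms an easy list by itself and is served at time $\tau_p$.

Let $Z$ be a cell that contains active clients, and consider the flanks that they determine. For each of them, $Z$ lies within distance $(C+2)\beta$ of $q_F$, so $V_F\cap Z$ is the part of $Z$ covered by the piece of $F$. Discard, one at a time, the flanks whose part is contained in that of another. By Lemma~\ref{lem:cells}(c), those left are pairwise aligned or opposite. Choose a vertical direction for $Z$ that is within $O(\eta)$ of all their normals up to sign, such that no two clients lie on a vertical line.

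Cut $Z$ into open \emph{strips} by vertical lines. These pass through the points where the remaining envelopes meet the boundary of $Z$, and through the common points of the envelopes of aligned head flanks. By Lemmas~\ref{lem:monotone} and~\ref{lem:cells}, their number is bounded. Active clients of $Z$ on these lines again form easy lists by themselves. Each remaining envelope either crosses a strip from side to side in one arc or misses it. The active clients of a strip, sorted from left to right, form a list of one of two kinds.
\begin{itemize}
\item If the strip lies in $V_F$ for a remaining flank $F$, the list is easy. We assign all its clients to $F$.
\item Otherwise the list is hard, and its clients are covered by flanks whose envelopes cross the strip. For two aligned head flanks among them, one region contains the other within the strip, and we discard the smaller one. At most two head flanks are left, and if there are two, they are opposite. We assign each client to any flank that is left and covers it.
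\end{itemize}
This gives a bounded number of sweep lists of bounded complexity.

\medskip\noindent\emph{Service sequence.}
Let $p$ be assigned to $F$. The vertical line through $p$ meets $E_F$ in a point $x(p)$, because it deviates from the direction $u_F$ by only $O(\eta\beta)$ over a distance $O(\beta)$. We serve $p$ at the time of $x(p)$. The disc at that time contains $p$, since $p$ is reached from $x(p)$ by moving a distance $O(\beta)$ almost along the inner normal.

If $p$ belongs to a hard list, then $x(p)$ lies in its strip. So different hard lists use disjoint arcs of $E_F$. For each flank, arrange its clients from hard lists in the order of the points $x(p)$ along $E_F$. By Lemma~\ref{lem:monotone}, each of these sequences and each easy list is monotone in service time. We orient them by time and merge them into the service sequence, preserving each of them.

A \emph{section} is the part of the service sequence that belongs to one cut or to the interior of one piece. We refer to lists and sections together as \emph{chains}. Every client lies in exactly two chains. A sequence \emph{follows} a chain if it is a subsequence of that chain or of its reverse. Our construction has three properties.
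\begin{enumerate}
\item[(i)] Every easy list follows a section.
\item[(ii)] The clients of a hard list that are assigned to one flank follow a section.
\item[(iii)] The clients from hard lists that are assigned to one flank, taken in service order, split into a bounded number of consecutive runs, each of which follows a hard list.
\end{enumerate}

\noindent\emph{Removing the chains.}
We remove the chains one by one. A client is \emph{shared} as long as both its chains are present. A chain may be removed if its shared clients split into a bounded number of consecutive runs, each following another chain that is present.

By (i), we can remove all easy lists. The sections of the cuts then have no shared clients and are removed. By (iii), we can next remove the sections of the tails, as each has one flank. Only hard lists and sections of heads are now present. Whenever the shared clients of one of them are all assigned to a single flank, we remove it, using (ii) or (iii).

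Suppose that this process stops while chains are still present. Then every remaining head has shared clients on both flanks, and every remaining list has shared clients on two opposite head flanks. Pass from a head through one of its flanks to a list, enter the next head through the opposite flank, leave it through its other flank, and continue. This produces a sequence that contradicts Lemma~\ref{lem:acyclic}. So all chains are removed.

\medskip\noindent\emph{Constructing the order.}
Restore the chains in reverse order. We maintain a linear order $\prec$ on the clients of the restored chains, such that each restored chain splits into a bounded number of consecutive monotone segments.

When a chain is restored, those of its clients that are already ordered are exactly the ones that were shared at its removal. By the removal rule and the invariant, they split into a bounded number of monotone runs. Cut the chain into segments that each contain one such run. Insert the other clients of each segment into $\prec$ directly next to their neighbors in the segment, so that the segment becomes monotone. A chain without ordered clients is simply appended. The order of the earlier clients does not change.

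Since the number of chains is bounded, so is the final number of segments. The segments of the sections are the blocks in (b). A segment of a list is a sweep list with two more half-plane conditions, and we reverse it if it is decreasing. This gives (a).
\end{proof}

\section{Algorithm for the Planar Traveling Salesman Problem with collaboration}\label{sec:algorithm}

We design a dynamic program that processes the clients in the order $\prec$ of Theorem~\ref{thm:structure} without knowing this order. In each step it takes the next client of some list and attaches it to one end of some block. It only has to remember one position in each list and the two ends of each block.

Let $\varepsilon\in(0,\frac12]$ be rational. Scale the instance so that $\frac12\le R\le1$, which gives $\frac14\le\OPT\le1/v$. Put $\delta:=\varepsilon v/100$, round the clients to the grid $\delta\mathbb Z^2$, and merge those that coincide. The resulting instance $P'$ has $n'=O(\varepsilon^{-2})$ clients.

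Put $\mu:=\delta/n'$. A \emph{stop} is a pair $(t,x)$ whose three coordinates are multiples of $\mu$ of absolute value at most $2/v$. It \emph{serves} $p$ if $|x-p|\le vt$, and it \emph{precedes} $(t',x')$ if $|x'-x|\le t'-t$. Both conditions can be tested exactly by squaring.

We enumerate all partitions of $P'$ into $k$ sweep lists $L_1,\dots,L_k$ of complexity $k$, some of which may be empty. For each partition we fill a table. A state has the form $S=(i_1,\dots,i_k;B_1,\dots,B_k)$. Here $i_j$ is the number of processed clients of $L_j$, and $B_j$ is either $\emptyset$ or the pair formed by the first and the last stop of block $j$. The entry $A(S)\in\{0,1\}$ records whether $S$ can be reached. We start with
\begin{equation}\label{eq:init}
A(0,\dots,0;\emptyset,\dots,\emptyset)=1 .
\end{equation}

A transition increases one index $i_j$ by one and chooses a stop that serves the new client of $L_j$. This stop opens an empty block, or becomes the first stop of a block whose old first stop it precedes, or becomes the last stop of a block whose old last stop precedes it. Let $\mathit{prec}(S)$ be the set of states with a transition to $S$. In order of increasing $i_1+\dots+i_k$, we compute for all other states
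\begin{equation}\label{eq:rec}
A(S)=\max_{S'\in\mathit{prec}(S)}A(S'),
\end{equation}
where an empty maximum is $0$.

A state is \emph{final} if all lists are exhausted and its nonempty blocks fit together. This means that $(0,0)$ precedes the first stop of the first one, and the last stop of each precedes the first stop of the next. Let $(t_S,x_S)$ be the last stop of the last nonempty block. Over all partitions, we determine
\begin{equation}\label{eq:term}
\min\{\,t_S+|x_S| : S\text{ is final and }A(S)=1\,\}.
\end{equation}
We recover the corresponding stops by backtracking and add an initial wait of $\delta/v$. The procedure given by \eqref{eq:init}--\eqref{eq:term} is Algorithm~1.

\begin{theorem}\label{thm:fptas}
If the clients have a common fixed rational speed $v\in(0,1)$, then Algorithm~1 computes a solution of the CPTSP with makespan at most $(1+\varepsilon)\OPT$. It uses $O(n)$ arithmetic and rounding operations on the input and $(1/\varepsilon)^{O(1)}$ further time, where the exponent depends only on $v$. Hence the CPTSP has an FPTAS for every fixed rational $v>0$.
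\end{theorem}
\begin{proof}
\emph{Time complexity.} Discs and half-planes cut polynomially many subsets out of $P'$. These can be listed in polynomial time by the usual lifting to a paraboloid. Linear functions induce $O(n'^2)$ orders. So there are $(n'+1)^{O(k^2)}$ partitions to try. There are $O(\mu^{-3})$ stops, and each table has $O((n'+1)^k\mu^{-6k})$ states. All these numbers are polynomial in $1/\varepsilon$.

\medskip\noindent\emph{Correctness.} A reachable final state yields a sequence of stops that serves all of $P'$ and in which each stop precedes the next. By Lemma~\ref{lem:wait}, the output is feasible for $P$.

Conversely, take the optimal solution for $P'$ from Theorem~\ref{thm:structure}, with rendezvous $(t_i,x_i)$ in service order. Its makespan is at most $\OPT+\delta/v$. Round each $x_i$ to the nearest point of $\mu\mathbb Z^2$. Round each $t_i$ up to a multiple of $\mu$ and add $(3i+\lceil1/v\rceil)\mu$. Each resulting stop serves its client and precedes the next one. The makespan grows by at most $(3n'+3+1/v)\mu\le7\delta/v$.

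Processing the clients in the order $\prec$ with these stops is a sequence of transitions that ends in a final state. So the output has makespan at most $\OPT+9\delta/v\le(1+\varepsilon)\OPT$. For $v\ge1$, the server just waits at the origin.
\end{proof}

\section{Complexity lower bounds}\label{sec:hardness}

We first note that the running time cannot also be polynomial in $1/v$ unless $\mathrm P=\mathrm{NP}$. By~\cite{IPS}, it is NP-hard to decide whether $n$ points of $\mathbb Z^2$, one of them the origin, have a tour of length $n$. If they do not, every tour has length at least $n+\sqrt2-1$. For $v=1/(40n^2)$, a feasible trajectory of makespan $T\le n+0.2$ becomes an ordinary tour after detours of total length at most $2nvT\le0.1$. So the choice $\varepsilon=1/(5n)$ would decide the question.

We now show that exact optimization stays hard at small fixed speeds. The reduction uses a tour with two long edges that almost reach the same clients. Each of these clients is collected by a small detour from one of the two edges. A detour delays the server, which gives the later clients more time to approach. This interaction encodes the Partition problem.

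To control it, we use explicit dual solutions of the convex program for a fixed service sequence. A \emph{leg} is a straight motion $t\mapsto c+(t-t_c)e$ with $|e|=1$, together with a weight $W>0$. Its \emph{lag} is
\[
G(t,x):=W\bigl(t-t_c-\ip e{x-c}\bigr).
\]
The lag vanishes on the leg and is nondecreasing along every trajectory.

Suppose that a leg is followed at $(t_c,c)$ by a leg with direction $e'$ at an angle $\theta>0$. We relate their weights by $W'-W=v|We-W'e'|$. The ratio $\omega(\theta):=W'/W$ is then determined by
\[
\frac{\omega-1}{\sqrt\omega}=\frac{2v}w\sin\frac\theta2,\qquad\text{so that}\qquad\omega(\theta)=1+\frac{v\theta}w+O(\theta^2).
\]
Write $We-W'e'=\lambda u$ with $\lambda>0$ and $|u|=1$. The \emph{corner client} is the point $p:=c+vt_cu$. The two lags satisfy
\begin{equation}\label{eq:jump}
G'(t,x)-G(t,x)=\lambda\bigl(vt-\ip u{p-x}\bigr).
\end{equation}
This is nonnegative at every rendezvous with $p$, and it is zero if $x=p-vtu$.

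For small $\zeta\ge0$, put $h:=(2v+\zeta)/(w-v)$. Let $\gamma_0$ be the unit-speed trajectory
\[
(0,0)\to(1,0)\to(1,h)\to(\sqrt v,h)\to(0,0).
\]
Denote its makespan by $T_0$ and its corner clients by $p_1,p_2,p_3$, and give its last leg weight $1$. All its weights are $1-o(1)$ as $v\to0$.

\begin{lemma}\label{lem:base}
If $v$ is sufficiently small, then there is $c=c(v)>0$ such that the following holds for $0\le\zeta,\sigma\le c$. Every solution for $\{p_1,p_2,p_3\}$ with makespan at most $T_0+\sigma$ serves these clients in this order. Its rendezvous times are within $O(\sqrt\sigma)$ of the corner times of $\gamma_0$, and its trajectory stays within $O(\sqrt\sigma)$ of $\gamma_0$.
\end{lemma}
\begin{proof}
Consider first a trajectory $\gamma$ of makespan $T$ with sequence $(p_1,p_2,p_3)$. Follow its lag, changing to the next leg at each rendezvous. The lag starts at $0$, never decreases, and ends at $T-T_0$. So $T\ge T_0$, and if $T\le T_0+\sigma$, then every increase is at most $\sigma$.

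On a leg with direction $e$, we have $|\gamma'-e|^2\le2(1-\ip e{\gamma'})$. Thus $\gamma$ deviates by $O(\sqrt\sigma)$ from a motion with velocity $e$. At the next rendezvous $(t,x)$, equation \eqref{eq:jump} and $|p-x|\le vt$ give $x=p-vtu+O(\sqrt\sigma)$. By induction over the corners, $(t-t_c)(e+vu)=O(\sqrt\sigma)$, and hence $t=t_c+O(\sqrt\sigma)$. This proves the estimates. For $\sigma=0$ it shows that $\gamma=\gamma_0$, with the rendezvous at the corners.

By Lemma~\ref{lem:wait} and continuity in $\zeta$, it remains to show for $\zeta=0$ that no other sequence achieves makespan at most $T_0$. In the rest of this proof, the asymptotics refer to $v\to0$. We have $h=2v+O(v^2)$ and $T_0=2+O(v)$. The vectors $u$ at the first two corners are positive multiples of $(1,-\omega)$ and $(\omega,1)$, where $\omega=1+\sqrt2v+O(v^2)$. Therefore
\begin{gather*}
p_2-p_1=\bigl((1+\sqrt2)v^2+O(v^3),\,(2+\sqrt2)v+O(v^2)\bigr),\\
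\tfrac12(p_1+p_2)=\bigl(1+O(v),\,v+O(v^2)\bigr),\qquad p_3=(\sqrt v,4v)+O(v^{3/2}).
\end{gather*}
With makespan at most $T_0$, the clients $p_1$ and $p_2$ are served at times $1+O(v)$. So $p_3$ is served first or last.

Suppose that the sequence is $(p_2,p_1,p_3)$. Near the origin, the bisector of $p_1$ and $p_2$ has height $(1+1/\sqrt2+o(1))v$. The first edge of $\gamma_0$ lies strictly below it. The rendezvous with $p_3$ has height at least $(2-o(1))v$ and lies strictly above it. The rendezvous with $p_2$ is above the bisector and that with $p_1$ is below it. Otherwise both clients could be served at the same time, contrary to the case $\sigma=0$. Now reflect the trajectory in the bisector, from a crossing before the first rendezvous to a crossing between the last two. The result serves $p_1,p_2,p_3$ in this order and touches the bisector before serving $p_1$. This again contradicts the case $\sigma=0$.

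Suppose that $p_3$ is served first. This happens at time $O(\sqrt v)$, and thus at a point $(\sqrt v,4v)+O(v^{3/2})$. Traverse the polygon through the rendezvous points backwards at unit speed, and replace this point by $(\sqrt v,3v)$. The length decreases by $(\frac72+o(1))v^{3/2}$. The new point is reached at time $2-o(1)$ and covers $p_3$. The radii at the other two points change by $O(v^2)$, which is repaired by detours of length $O(v^2)$. We obtain a makespan below $T_0$ with $p_3$ last, which we have excluded.
\end{proof}

\begin{theorem}\label{thm:hard}
There is a constant $v_0>0$ such that, for every fixed rational $v\in(0,v_0)$, it is NP-hard to decide whether an instance of the CPTSP has a solution whose makespan is at most a given rational number.
\end{theorem}
\begin{proof}
We reduce from Partition, which is NP-complete~\cite{GJ}. Given positive integers $\alpha_1,\dots,\alpha_m$ with sum $B$, it asks whether some subset has sum $B/2$. By scaling, we may assume that all $\alpha_i$ are multiples of $200m$. In this proof, $O(\cdot)$ and $\Omega(\cdot)$ may hide fixed powers of $B$. We take $\zeta:=B^{-K}$ for a sufficiently large constant $K=K(v)$.

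\medskip\noindent\emph{Construction.}
Call the first edge of $\gamma_0$ \emph{outbound} and the third edge \emph{inbound}, and let $W_{\rm out}$ and $W_{\rm in}$ be their weights. For each of them, the points $\gamma_0(t)+vt\,u^\pm(e)$ trace two \emph{boundary lines}. We call $t$ the \emph{foot time} of such a point, and also of all points that project onto it. With $\nu:=(-v,w)$, the outbound discs lie in $\{x:\ip x\nu\le0\}$. By the choice of $h$, the inbound discs lie in $\{x:\ip x\nu\ge\zeta\}$. These half-planes are bounded by the two inner boundary lines.

Define $\delta$ by $2\delta/W_{\rm out}+\delta/W_{\rm in}=\zeta$. For $i=1,\dots,m$, place a client $q_i$ with abscissa $\frac25+\frac i{5m}$ in the gap between the half-planes. Its distance is $d=2\delta/W_{\rm out}$ from the outbound side and $d=\delta/W_{\rm in}$ from the inbound side.

A \emph{tent} on an edge of weight $W$ is a detour that leaves the edge at an angle $\theta$ toward the gap, travels a distance $\ell$, and returns symmetrically. It has three corner clients, namely an \emph{apex} and two \emph{pins}. The pins lie within $O(\theta)$ of the outer boundary line. Put
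\[
C:=2W\ell(1-\cos\theta),\qquad Q:=\frac1{\omega(\theta)^2\,\omega(2\theta)}=1-\frac{4v\theta}w+O(\theta^2).
\]
Give the leg after the tent weight $W$, so that the leg before it has weight $QW$. If $G$ is the lag of the edge, then these two legs have lags $G-C$ and $QG$, respectively. Consider a trajectory that serves the first pin, the apex and the second pin in this order. By \eqref{eq:jump}, if its lag at the first pin is $G$, then its lag at the second pin is at least $QG+C$.

For each $i$, we put one tent with apex $q_i$ on each of the two edges. Their costs are
\[
C_i^{\rm out}:=\alpha_i\delta^2+v\alpha_i(\alpha_i-B)\delta^3,\qquad C_i^{\rm in}:=\alpha_i\delta^2 .
\]
To see that these tents exist, express $\ell$ through $C$ and $\theta$, write $\theta=y\,wC/(Wd)$, and let $t$ be the time of the middle corner. For $y$ near $1$, the apex has foot time $t+O(\delta)$. Its distance from the boundary line is $w\ell\theta+O(\theta^2)=d\,(1/y+O(\delta))$. The two error terms $O(\delta)$ are smooth, and their derivatives in $(y,t)$ are also $O(\delta)$. So fixed-point iteration converges geometrically to a tent with apex $q_i$ and $y=1+O(\delta)$. It satisfies
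\[
Q_i^{\rm out}=1-2v\alpha_i\delta+O(\delta^2),\qquad Q_i^{\rm in}=1-4v\alpha_i\delta+O(\delta^2),\qquad\frac1{2\alpha_i}\le\ell\le\frac5{\alpha_i}\le\frac1{40m}.
\]
In particular, the tents on one edge are disjoint and at distance $\Omega(1)$ from each other. The instance consists of $p_1,p_2,p_3$, the clients $q_i$, and all $4m$ pins.

For $X\subseteq\{1,\dots,m\}$, select the outbound tents with $i\in X$ and the inbound tents with $i\notin X$. Starting from $0$, apply their maps $G\mapsto QG+C$ in order of time, and call the result $\Phi(X)$. We claim that
\begin{equation}\label{eq:opt}
\OPT=T_0+\min_X\Phi(X)+O(\delta^4).
\end{equation}

\noindent\emph{Upper bound.}
Given $X$, visit in order the corners of $\gamma_0$, all corners of the selected tents, and the first and last corners of the other tents. At a corner $(t_c,c)$ with vector $u$, use a rendezvous of the form $(t_c+\Delta,\,c-v\Delta u)$. It serves the corner client, and \eqref{eq:jump} vanishes there.

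Between consecutive rendezvous, measure the lag on the leg that joins their corners. This is either a side of a selected tent or an edge of $\gamma_0$. The lag is affine in $\Delta$ with slope $\Omega(1)$. We can therefore choose the values $\Delta=O(\delta^2)$ one after the other, and finally the return time, so that the lag increases by a prescribed amount $\rho=O(\delta^4)$ in every step.

A step of duration $s=\Omega(1)$ then has displacement $(s-\rho/W)e+O(\delta^2)e^\perp$. Its length is $s-\rho/W+O(\delta^4)$, which is at most $s$ for a suitable $\rho$. So the solution is feasible, and its makespan is $T_0+\Phi(X)+O(\delta^4)$.

\medskip\noindent\emph{Lower bound.}
By the upper bound, $\OPT\le T_0+O(\delta^2)$. By Lemma~\ref{lem:base}, an optimal solution serves $p_1,p_2,p_3$ near their corner times and stays within $O(\delta)$ of $\gamma_0$. So it can cover a client $q$ at time $t$ only if $|q-\gamma_0(t)|-vt\le O(\delta)$.

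For a point $q$ on a boundary line, this function is strongly convex along the corresponding edge, with minimum $0$ at the foot time. Each pin is at distance $\Omega(1)$ from the discs of the other long edge. The pins and the clients $q_i$ are also at distance $\Omega(1)$ from the discs of the two short edges. Hence each pin is served within $O(\sqrt\delta)$ of its foot time, and each $q_i$ within $O(\sqrt\delta)$ of one of its two foot times.

Let $X$ consist of the $i$ for which $q_i$ is served near its outbound foot time. Since $\ell=\Omega(1)$, the selected tents are served one after the other, and the three clients of each are served in order. Following the lag along the trajectory gives $\OPT-T_0\ge\Phi(X)$. This proves \eqref{eq:opt}.

\medskip\noindent\emph{Evaluation.}
Up to $O(\delta^4)$, the value $\Phi(X)$ is the sum of the selected costs, minus $C_i(1-Q_j)$ for each pair of selected tents in which $i$ comes before $j$. Up to $O(\delta^4)$, such a term is $2v\alpha_i\alpha_j\delta^3$ if $i,j\in X$, and $4v\alpha_i\alpha_j\delta^3$ otherwise. With $x:=\sum_{i\in X}\alpha_i$, we obtain
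\begin{align*}
\Phi(X)&=B\delta^2+v\delta^3\Bigl(\sum_{i\in X}\alpha_i^2-Bx-4\sum_{i<j}\alpha_i\alpha_j+2\sum_{\substack{i<j\\ i,j\in X}}\alpha_i\alpha_j\Bigr)+O(\delta^4)\\
&=\Phi_0+v\delta^3(x-B/2)^2+O(\delta^4),
\end{align*}
where $\Phi_0:=B\delta^2-v\delta^3\bigl(B^2/4+4\sum_{i<j}\alpha_i\alpha_j\bigr)$. So the threshold $T_0+\Phi_0+v\delta^3/2$ separates the yes-instances of Partition from the no-instances.

Finally, we round all coordinates and the threshold to rational numbers with error at most $\delta^4$. By Lemma~\ref{lem:wait}, this does not change the answer. The numbers have $O(\log B)$ bits, with a constant depending only on $v$, and they are computed in polynomial time.
\end{proof}

\section{Conclusion}

We showed that the planar traveling salesman problem has an FPTAS as soon as its clients collaborate at a common fixed positive speed. For small fixed speeds, exact optimization is still NP-hard. Both results come from the same situation, in which two parts of the tour compete for the clients between them. The competition is rich enough to encode Partition, but its dependencies form no cycles, so one sweep resolves it to any prescribed accuracy.

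The exact complexity for speeds between $v_0$ and $1$ remains open, as does the right dependence of the exponent on $v$. Our proof uses planarity, a single server, and the return to the depot. We do not know whether an FPTAS exists in three dimensions, for several servers, or for the repairman objective.

\end{document}
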